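# A Short Convergence Proof for Asynchronous Distributed Voltage Control in the ARock Delay Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu, Su and Qin derived the almost sure convergence of an asynchronous voltage controller from operator splitting and the ARock theorem. This paper proves their theorem directly, for the same convex costs with Lipschitz gradients and the full range of step sizes. The delay model is the one their proof invokes: delays are bounded, and the active bus is drawn uniformly, independently of the past and of the delayed state. The proof sums one inequality in expectation and then uses the product structure of the solution set. It needs no averaged operators, no Lyapunov function with memory and no martingale convergence theorem. A separate three-bus example shows that convergence can fail if the active bus instead always reads its own current state.

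## 1. Introduction

Distributed energy resources can support the voltage of a feeder by adjusting their active and reactive power. Their controllers act at different times and exchange outdated information. For this setting, Wang et al. (2019) proposed the asynchronous distributed voltage control (ASDVC) algorithm. Their main result, Theorem 4, states that it converges to an optimal operating point with probability one, without strong convexity of the costs.

Earlier work relevant to that theorem falls into three groups. The first treats a primal-dual step as a forward-backward step in a suitable metric (Condat, 2013; Vũ, 2013). Wang et al. follow this route through maximal monotonicity, resolvents and the composition rule of Combettes and Yamada (2015), and arrive at a nonexpansive operator.

The second group supplies the convergence of the iterates. Wang et al. quote the ARock theorem of Peng et al. (2016). Its proof builds a metric on a window of past iterates and establishes stochastic Fejér monotonicity. It concludes with supermartingale convergence and an Opial-type argument, as in Combettes and Pesquet (2015). Hannah and Yin (2018), Wu et al. (2018) and Traoré et al. (2022) also use Lyapunov functions that contain past increments.

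The third group sums delayed inequalities directly; see Feyzmahdavian and Johansson (2023, Lemma 3.5). This is shorter, but it gives bounds in expectation, which do not by themselves select a limit when there are many solutions.

This paper shows that, for voltage control, direct summation is enough. For each solution $u$ we sum a nonnegative gap $\gamma_t(u)$ that is affine in $u$. If two solutions differ at a single bus, their gaps bound the motion of the iterates along their difference. The solution set is a product over buses, so these differences span all of its directions. The iterates therefore travel a finite distance along the solution set, which forces a unique limit. To our knowledge, this replacement for the supermartingale argument is new. Remark 3 gives the sources of the ingredients.

We prove the theorem for the recursion to which Wang et al. apply the ARock theorem, in the probabilistic model of that theorem. They also describe the active bus as knowing its own current state. That is a different model, and we show that the theorem is false in it.

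Sections 2–4 set up the network, the optimization problem and the controller. Section 5 contains the whole convergence proof. Section 6 gives the counterexample, which the proof does not use, and Section 7 concludes.

## 2. Preliminaries and System Modeling

### 2.1 Preliminaries

Inner products and norms without a subscript are Euclidean. For a symmetric positive definite matrix $\Gamma$, write $\langle x,y\rangle_\Gamma=\langle \Gamma x,y\rangle$ and $\|x\|_\Gamma^2=\langle x,x\rangle_\Gamma$.

Let $\Omega$ be a nonempty closed convex set, with projection $\mathcal P_\Omega$ and normal cone $N_\Omega$ (empty outside $\Omega$). Then $y=\mathcal P_\Omega(x)$ if and only if $x-y\in N_\Omega(y)$. Also, $\langle \nu-\nu',y-y'\rangle\ge0$ whenever $\nu\in N_\Omega(y)$ and $\nu'\in N_\Omega(y')$.

We use one textbook inequality (Bauschke and Combettes, 2011, Corollary 18.16). If $G$ is convex on a Euclidean space and $\nabla G$ is $1/\beta$-Lipschitz, then

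$$\langle \nabla G(x)-\nabla G(y),x-y\rangle\ge\beta\|\nabla G(x)-\nabla G(y)\|^2. \tag{1}$$

### 2.2 System Modeling

The feeder is a tree with substation $0$ and buses $\mathcal N=\{1,\dots,n\}$. All lines have the same resistance-to-reactance ratio $K$. Bus $j$ controls its injections $z_j=(p_j,q_j)$, and $V_j$ is half its squared voltage magnitude. The linearized power flow model of Wang et al. is

$$BV=Az+\varpi^s,\qquad (Az)_j=Kp_j+q_j.$$

Here $\varpi^s$ is a constant vector, and $B$ is the Laplacian of the tree, weighted by reciprocal reactances, with row and column $0$ deleted. The matrix $B$ is symmetric positive definite. Its largest eigenvalue is denoted by $\sigma_{\max}$.

## 3. Problem Formulation

Given a target profile $V^o$, the problem is

$$\min_{V,z}\ \tfrac12\|V-V^o\|^2+g(z)\quad\text{s.t.}\quad BV=Az+\varpi^s,\quad z\in\Omega, \tag{2}$$

where $g(z)=\sum_j g_j(z_j)$ and $\Omega=\prod_j\Omega_j$. Each $\Omega_j$ is a nonempty intersection of a rectangle and a disk, so it is compact and convex.

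**Assumption 1.** Each $g_j:\mathbb R^2\to\mathbb R$ is convex and has a $\vartheta$-Lipschitz gradient.

Put $\varpi^a=\varpi^s-BV^o$, and let $\lambda$ be the multiplier of the equality constraint. The KKT conditions of (2) are $V=V^o-B\lambda$ together with

$$A^T\lambda-\nabla g(z)\in N_\Omega(z),\qquad B^2\lambda+Az+\varpi^a=0. \tag{3}$$

Let $W^*$ be the set of points $w=(z,\lambda)$ satisfying (3). We call $w_j=(z_j,\lambda_j)$ the block of bus $j$.

## 4. Asynchronous Voltage Control

For $w=(z,\lambda)$ and step sizes $\alpha_{pq},\alpha_\lambda>0$, define $\tilde w=(\tilde z,\tilde\lambda)$ by

$$\begin{aligned}
\tilde z&=\mathcal P_\Omega\big(z-\alpha_{pq}(\nabla g(z)-A^T\lambda)\big),\\
\tilde\lambda&=\lambda-\alpha_\lambda\big(B^2\lambda+A(2\tilde z-z)+\varpi^a\big).
\end{aligned}\tag{4}$$

The residual $\mathcal R(w)=w-\tilde w$ is a continuous function of $w$.

Number the updates by a global counter $t$. Fix $w_0\in\mathbb R^{3n}$ and put $w_t=w_0$ for $t<0$. The delayed state $\hat w_t$ has blocks $\hat w_{k,t}=w_{k,\,t-\tau_k^t}$. At step $t$ one bus $j_t$ is active, and ASDVC performs

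$$w_{t+1}=w_t-\eta\,\Pi_{j_t}\mathcal R(\hat w_t), \tag{5}$$

where $\Pi_j$ keeps the block of bus $j$ and sets the others to zero. The voltage variable is $V_t=V^o-B\lambda_t$.

**Assumption 2.**

(a) All delays $\tau_k^t$ lie in $\{0,1,\dots,\chi\}$.

(b) The bus $j_t$ is uniform on $\mathcal N$ and independent of $\mathcal F_t=\sigma(j_0,\dots,j_{t-1},\tau^0,\dots,\tau^t)$.

The delays may differ between blocks and may depend on the past.

**Remark 1 (Delay model).** Recursion (5) is the last displayed recursion in the proof of Theorem 4 of Wang et al. They state bounded delays and uniform activation explicitly. The independence in (b) enters through the ARock theorem, whose model includes it; see the discussion in Sun et al. (2017). They also treat the active block of $\hat w_t$ as current, which in general makes $\hat w_t$ depend on $j_t$. Section 6 shows that this property cannot take the place of independence.

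## 5. Optimality and Convergence

### 5.1 Algorithm Reformulation

We use the metric of Wang et al.,

$$\Gamma=\begin{bmatrix}\alpha_{pq}^{-1}I&A^T\\ A&\alpha_\lambda^{-1}I\end{bmatrix},$$

and their parameter conditions

$$0<\beta\le\min\{\sigma_{\max}^{-2},\vartheta^{-1}\},\qquad \kappa>\frac1{2\beta},\qquad \Gamma-\kappa I\succeq0. \tag{6}$$

Since $(Az)_j$ depends only on $z_j$, the blocks of different buses are $\Gamma$-orthogonal. Put $c=1-\frac1{4\kappa\beta}>0$.

**Lemma 1.** Let Assumption 1 and (6) hold, and let $\mathcal R(u)=0$. Then, for every $w$,

$$\langle\mathcal R(w),w-u\rangle_\Gamma\ge c\,\|\mathcal R(w)\|_\Gamma^2.$$

*Proof.* The function $G(w)=g(z)+\frac12\|B\lambda\|^2+\langle\varpi^a,\lambda\rangle$ is convex with a $1/\beta$-Lipschitz gradient. With $r=\mathcal R(w)$, the equations (4) give

$$\Gamma r=\nabla G(w)+\big(\nu-A^T\tilde\lambda,\ A\tilde z\big)\quad\text{for some }\nu\in N_\Omega(\tilde z).$$

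Subtract the same identity at $u$, where $\tilde u=u$, and take the inner product with $\tilde w-u=w-u-r$. The terms containing $A$ cancel, and the normal cone term is nonnegative. Writing $b=\nabla G(w)-\nabla G(u)$ and using (1), we get

$$\langle r,w-u-r\rangle_\Gamma\ge\langle b,w-u-r\rangle\ge\beta\|b\|^2-\|b\|\|r\|\ge-\frac{\|r\|^2}{4\beta}\ge-\frac{\|r\|_\Gamma^2}{4\kappa\beta}.$$

Add $\|r\|_\Gamma^2$ to both sides. ∎

### 5.2 Optimality of the equilibrium point

**Lemma 2.** Under Assumption 1, the zero set of $\mathcal R$ is $W^*$. This set is nonempty and is a product $\prod_jW_j^*$ over the buses.

*Proof.* By (4), the equation $\tilde w=w$ is equivalent to (3).

Eliminate $V$ from (2) by $V-V^o=B^{-1}(Az+\varpi^a)$. The second condition in (3) then reads $\lambda=-B^{-1}(V-V^o)$. With this $\lambda$, the first is the optimality condition of the resulting convex problem in $z$. That problem has a minimizer because $\Omega$ is compact.

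The objective of (2) is strictly convex in $V$. Hence all minimizers share one $V$, and therefore one multiplier $\lambda^*$. Once $\lambda=\lambda^*$ is fixed, (3) is a separate condition on each $z_j$. ∎

### 5.3 Convergence analysis

**Theorem 3.** Let Assumptions 1 and 2 and the conditions (6) hold, and let

$$0<\eta<\frac{1}{1+2\chi/\sqrt n}\cdot\frac{4\kappa\beta-1}{2\kappa\beta}. \tag{7}$$

Then, with probability one, the sequence (5) converges to a point of $W^*$. Consequently, $(V_t,z_t,\lambda_t)$ converges to a primal-dual optimal solution of (2).

*Proof.* All norms and inner products in this proof are those of $\Gamma$. With $\mu=1+2\chi/\sqrt n$, condition (7) reads $0<\eta\mu<2c$. Write $r_t=\mathcal R(\hat w_t)$ and $\Delta_t=w_{t+1}-w_t$. For $u\in W^*$ define the gap

$$\gamma_t(u)=\langle r_t,\hat w_t-u\rangle\ \ge\ c\|r_t\|^2, \tag{8}$$

where the inequality is Lemma 1. Each increment changes a single block, so $w_t-\hat w_t$ is a sum of some of the last $\chi$ increments. Thus

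$$\|w_t-\hat w_t\|\le\sum_{s=t-\chi}^{t-1}\|\Delta_s\|. \tag{9}$$

*Step 1: the gaps are summable.* Each $w_t$ and $\hat w_t$ takes finitely many values, so all expectations below are finite. Put $a_t=\mathbb E\|r_t\|^2$, and $a_t=0$ for $t<0$. Assumption 2(b) and the orthogonality of the blocks give

$$\mathbb E[\Delta_t\mid\mathcal F_t]=-\frac\eta n r_t,\qquad \mathbb E\|\Delta_t\|^2=\frac{\eta^2}{n}a_t.$$

Expand the square, then use (9) and $2\|r_t\|\|\Delta_s\|\le\frac{\eta}{\sqrt n}\|r_t\|^2+\frac{\sqrt n}{\eta}\|\Delta_s\|^2$:

$$\begin{aligned}
\frac n\eta\,\mathbb E\big[\|w_{t+1}-u\|^2-\|w_t-u\|^2\big]
&=-2\,\mathbb E\gamma_t(u)+\eta a_t+2\,\mathbb E\langle r_t,\hat w_t-w_t\rangle\\
&\le-2\,\mathbb E\gamma_t(u)+\eta a_t+\frac{\eta}{\sqrt n}\sum_{s=t-\chi}^{t-1}(a_t+a_s).
\end{aligned}$$

Sum over $0\le t<T$. Each $a_t$ receives total weight at most $\eta\mu$, and $a_t\le\mathbb E\gamma_t(u)/c$ by (8). Therefore

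$$\Big(2-\frac{\eta\mu}{c}\Big)\sum_{t<T}\mathbb E\gamma_t(u)\le\frac n\eta\|w_0-u\|^2.$$

The factor on the left is positive and the gaps are nonnegative. By monotone convergence, for each $u\in W^*$,

$$\sum_t\gamma_t(u)<\infty\quad\text{almost surely}. \tag{10}$$

*Step 2: the iterates are bounded, and their cluster points lie in $W^*$.* By (8) and (10), $r_t\to0$ almost surely. Then $\Delta_t\to0$, and (9) gives $w_t-\hat w_t\to0$.

Apply (4) at $\hat w_t$. Its first line shows that $\hat z_t$ is bounded, because $\Omega$ is bounded. Its second line then shows that $B^2\hat\lambda_t$, and hence $\hat\lambda_t$, is bounded. So $(w_t)$ is bounded, and by continuity $\mathcal R$ vanishes at each of its cluster points.

*Step 3: there is only one cluster point.* Suppose that $u,v\in W^*$ differ only at bus $j$. Then $\langle\Delta_t,u-v\rangle$ equals $-\eta\langle r_t,u-v\rangle$ if $j_t=j$, and is zero otherwise. Since $\langle r_t,u-v\rangle=\gamma_t(v)-\gamma_t(u)$,

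$$|\langle\Delta_t,u-v\rangle|\le\eta\big(\gamma_t(u)+\gamma_t(v)\big). \tag{11}$$

By (10), $\langle w_t,u-v\rangle$ converges almost surely.

Because $W^*$ is a product, these single-bus differences span $L=\operatorname{span}(W^*-W^*)$. Choose a finite basis of $L$ among them. Then, outside one null set, $\langle w_t,\ell\rangle$ converges for every $\ell\in L$. The difference of any two cluster points is therefore orthogonal to $L$. By Step 2 it also belongs to $L$, so it is zero. A bounded sequence with a single cluster point converges. ∎

**Remark 2 (Structure used).** Fejér monotonicity usually serves to bound the iterates and to select their limit. Here boundedness comes from the compactness of $\Omega$ and the invertibility of $B$, and the limit is selected by the product form of $W^*$. The argument is not a proof of the ARock theorem for arbitrary nonexpansive operators.

**Remark 3 (Sources).** Lemma 1 is the part of the averagedness property of Wang et al. that concerns fixed points, obtained here by the standard forward-backward computation. The bound (9) is used by Liu and Wright (2015) and Peng et al. (2016). The summation in Step 1 is of the kind formalized by Feyzmahdavian and Johansson (2023). Step 3 has two deterministic relatives for Fejér monotone sequences: Raik's finite-length theorem for target sets with interior (Bauschke and Combettes, 2011, Proposition 5.10), and the orthogonality property of cluster points in Bauschke et al. (2015, Lemma 2.2).

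## 6. Case Study

This section explains why the theorem has to be read in the model of Assumption 2. In the example, delays change the effective mass of a weakly damped oscillator, and random switching of the mass makes it grow. The growth mechanism is classical for random matrix products (Furstenberg, 1963). Hale et al. (2017) give a different obstruction for asynchronous primal-dual methods.

**Proposition 4.** There is an instance with $n=2$ and $\chi=1$, satisfying Assumption 1, (6), (7) and $z_0\in\Omega$, with the following property. Let the activations be independent and uniform. Let the active bus read its own current state, and the other bus's state with delay $\tau_t\in\{0,1\}$. For a suitable random sequence $(\tau_t)$, independent of the activations, the probability that $w_t$ converges to a point of $W^*$ is zero.

*Proof.* Let $h>0$ be small. All constants in $O(\cdot)$ are absolute.

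*The instance.* Take the feeder $0$–$1$–$2$ with line reactances $h^{-2}$ and $1$. Let $K=1$, $g=0$, $\varpi^a=0$, $\Omega_1=\{0\}\times[-1,1]$ and $\Omega_2=\{(0,0)\}$. Then $W^*=\{0\}$ and

$$B^2=\begin{bmatrix}2&-2\\-2&2\end{bmatrix}+O(h^2).$$

For small $h$, conditions (6) and (7) hold with

$$\vartheta=1,\quad \beta=\tfrac15,\quad \kappa=3,\quad \alpha_\lambda=\eta=\tfrac14,\quad \alpha_{pq}=128h^2.$$

Start from $z_0=0$ and $\lambda_0=(1,1)$. Only $q_1,\lambda_1,\lambda_2$ move, and $q_1$ stays in $[-1,1]$.

Put $m=17/16$. The delays are generated in independent rounds. In each round, draw $\phi$ uniformly from $[0,2\pi]$. Use delay $0$ for $\lceil2\phi/h\rceil$ steps, and then delay $1$ for $\lceil\pi\sqrt m/h\rceil$ steps.

*Pathwise bounds.* Define

$$x_t=\frac{q_{1,t}}{16h},\quad y_t=\lambda_{1,t}+\lambda_{2,t},\quad d_t=\lambda_{1,t}-\lambda_{2,t},\quad v_t=y_{t+1}-y_t,\quad \rho_t=\sqrt{x_t^2+y_t^2}.$$

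The error in the multiplier read from the other bus is $e_t=-\tau_tv_{t-1}\mathbf 1_{\{j_t\ne j_{t-1}\}}$, with $v_{-1}=e_0=0$. We claim that, for all $t$,

$$|d_t|\le16h\rho_t,\qquad |v_{t-1}|\le4h\rho_t. \tag{12}$$

This holds at $t=0$. If it holds at $t$, the update gives

$$\begin{aligned}
j_t=1:&\quad v_t=\tfrac18(e_t-d_t)-hx_t+O(h^2\rho_t),& d_{t+1}&=d_t+v_t,\\
j_t=2:&\quad v_t=\tfrac18(e_t+d_t)+O(h^2\rho_t),& d_{t+1}&=d_t-v_t.
\end{aligned}$$

Moreover, $x_{t+1}-x_t=h(y_t+d_t)\mathbf 1_{\{j_t=1\}}$ when the limits on $q_1$ are inactive, and the limits can only shorten this step. Hence

$$|v_t|\le(3.5+O(h))h\rho_t,\qquad |d_{t+1}|\le(15.5+O(h))h\rho_t,\qquad \rho_{t+1}=(1+O(h))\rho_t.$$

This proves (12) at $t+1$ for small $h$. A round has $O(1/h)$ steps, so within a round $\rho_t$ stays between two constant positive multiples of its starting value $\rho$.

*One round.* There is an $\varepsilon>0$ such that the limits on $q_1$ are inactive throughout any round with $\rho\le\varepsilon$. Consider such a round, and condition on its past and on $\phi$. Averaging over $j_t$ gives

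$$\mathbb E_t[x_{t+1}-x_t]=\tfrac h2y_t+O(h^2\rho),\qquad \mathbb E_t[v_t]=-\tfrac h2x_t-\tfrac{\tau_t}{16}v_{t-1}+O(h^2\rho).$$

The deviations from these conditional means are orthogonal and of size $O(h\rho)$. Their partial sums within the round are therefore $O(\sqrt h\rho)$ in $L^2$.

Sum over a phase that has constant delay $\tau$ and starts at step $t_0$. Since $\sum_{s=t_0}^{t-1}v_{s-1}=y_t-y_{t_0}+O(h\rho)$, we obtain, up to errors of size $O(\sqrt h\rho)$ in $L^2$,

$$x_t-x_{t_0}=\frac h2\sum_{s=t_0}^{t-1}y_s,\qquad \Big(1+\frac\tau{16}\Big)(y_t-y_{t_0})=-\frac h2\sum_{s=t_0}^{t-1}x_s.$$

This is Euler's scheme with step $h/2$ for the linear system $\dot x=y$, $(1+\tau/16)\dot y=-x$. By the discrete Gronwall inequality, applied to $L^2$ norms, the state at the end of the round is within $O(\sqrt h\rho)$ in $L^2$ of the exact flow.

The exact flow first rotates $(x,y)$ through the uniform angle $\phi$. It then applies the map $(x,y)\mapsto(\sqrt m\,y,\,-x/\sqrt m)$. Let $\rho'$ be the radius at the end of the round. Since $\rho'/\rho$ is bounded above and away from zero, averaging also over $\phi$ gives

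$$\begin{aligned}
\mathbb E\log\frac{\rho'}\rho&=\frac1{4\pi}\int_0^{2\pi}\log\big(m\sin^2\psi+m^{-1}\cos^2\psi\big)\,d\psi+O(\sqrt h)\\
&=\log\frac{\sqrt m+1/\sqrt m}{2}+O(\sqrt h).
\end{aligned}$$

Fix $h$ so small that this is at least some $\delta>0$.

*Conclusion.* The increments of $\log\rho$ over successive rounds are bounded. Their conditional mean is at least $\delta$ whenever $\rho\le\varepsilon$. By the strong law for bounded martingale differences, $\log\rho_t\to+\infty$ almost surely on the event $\{\rho_t\to0\}$. That event therefore has probability zero, and so does $\{w_t\to0\}$. ∎

## 7. Conclusion

With bounded delays and uniform activation independent of the past and of the delayed state, ASDVC converges for the full step-size range of Wang et al. The proof needs the residual inequality of Lemma 1, one summation and the bound (11). If the active bus instead always uses its current state, the same step-size conditions do not guarantee convergence.
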